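\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Hybrid Minimum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the Hybrid Minimum Principle (HMP) of
Pakniyat and Caines. The problems considered have a fixed horizon, a free
terminal state, measurable inputs, and a specified sequence of autonomous and
controlled switchings, with switching costs and with jumps that may change the
dimension of the state. Switching manifolds are closed hypersurfaces which are
met transversally. When switching on contact is compulsory, it is also assumed
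that the final state lies off the manifolds and that slightly perturbed jumps
provoke no extra switching. Examples show that the principle fails without
either of these two conditions, and that it fails in higher codimension. The
proof is one backward induction, which shows that the adjoint process is a
supergradient of the value function. It rests on Gronwall's inequality and the
intermediate value theorem, and uses neither the classical Minimum Principle nor
a multiplier rule or fixed point theorem.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} Minimum Principle (MP) of Pontryagin et al.\
\cite{Pontryagin} attaches to an optimal trajectory an adjoint process along
which the optimal input minimizes the Hamiltonian. A hybrid trajectory passes
through several locations, each with its own dynamics, so a Hybrid Minimum
Principle (HMP) must also say how the adjoint process and the Hamiltonian behave
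at the switchings. The purpose of this paper is to give an elementary proof of
the HMP stated by Pakniyat and Caines \cite[Theorem 4.1]{PC}, in which these
boundary conditions are explicit and the multiplier of the cost equals one.

Very general principles, in which switching conditions are treated as
constraints and the multiplier of the cost may vanish, are due to Clarke and
Vinter \cite{CVmulti} and Sussmann \cite{Sussmann}. A second line of work, which
includes Garavello and Piccoli \cite{GP}, Shaikh and Caines \cite{SC}, and
\cite{PC} itself, follows needle variations through the switchings. In \cite{PC}
this involves the sensitivities of the switching times and products of
transition and jump matrices, computed in turn for the last, the penultimate and
a general location.

The shortest earlier derivation known to the author is that of Dmitruk and
Kaganovich \cite{DK}, who rescale all arcs to a common interval and apply the
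classical MP with mixed endpoint constraints. Their method covers constraints
which are not treated here. Its analytical work, however, lies in the theorem
invoked, which is typically proved by packages of needle variations together
with a fixed point theorem or a multiplier rule (see \cite{DO}). A further
argument is needed to make the multiplier of the cost nonzero. Moreover, the
reduction does not apply directly when a trajectory must switch at its first
contact with a manifold. Bayen, Bouali and Bourdin \cite{BBB} show this for
regional dynamics, and adapt the reduction by proving a new version of the MP.

The present proof goes through the value function. The idea of deriving the
classical MP in this way is that of Barron and Jensen \cite{BJ}. The fact that
the adjoint process is a generalized gradient, or a supergradient, of the value
function is found in Clarke and Vinter \cite{CVdp} and Zhou \cite{Zhou}. Related
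results are given in \cite{Nguyen} for exit time problems and in
\cite{PCdp,BBT} for hybrid and regional problems. Variations which insert or
remove an interval of time go back to \cite{Pontryagin} and to the change of
time of Dubovitskii and Milyutin (see \cite{DO}). What is added here is a way of
carrying the supergradient inequality across a switching: a perturbed trajectory
is brought back to the manifold by skipping or replaying a short piece of the
optimal input, whose length is found by the intermediate value theorem. The
final time is treated as one more manifold. The minimization of the Hamiltonian
and its continuity at both kinds of switching then follow together in a few
lines. No result of the papers cited is used.

The paper is arranged as follows. Sections \ref{sec:HS} and \ref{sec:HOCP}
define the systems and the optimal control problems. They spell out the
conditions on which the statement in \cite{PC} implicitly relies: the manifolds
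are closed hypersurfaces, the final state is not a switching state, and
perturbed jumps provoke no extra switching. The HMP is stated and proved in
Section \ref{sec:HMP}, and Section \ref{sec:TV} treats time-varying data. The
examples of Section \ref{sec:Ex} show that the principle is false in higher
codimension and without either of the last two conditions.

\section{Hybrid Systems}
\label{sec:HS}

An input which is optimal among all inputs with $L$ switchings is also optimal
among those with its own sequence of discrete states $q_0,\dots,q_L$ and events.
We therefore fix this sequence, refer to $q_i$ as \emph{location} $i$, and index
all data by $i$.

\begin{definition}
A \emph{hybrid system} with a specified discrete sequence consists of the
following data.

\noindent\textbf{A0:} Location $i\in\{0,\dots,L\}$ has a state space $\R^{n_i}$,
a compact set $U_i$ of input values, and a vector field $f_i(x,u)$ such that
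$f_i$ and $\partial f_i/\partial x$ are continuous. It has finitely many
\emph{switching manifolds}, which are closed, pairwise disjoint, smooth
hypersurfaces, possibly with boundary. Their union is denoted by $S_i$.

Switching $j\in\{1,\dots,L\}$ has a $C^1$ \emph{jump map}
$\xi_j:\R^{n_{j-1}}\to\R^{n_j}$ and an \emph{exit set} $E_j$. For a
\emph{controlled} switching, $E_j=\R^{n_{j-1}}\setminus S_{j-1}$. For an
\emph{autonomous} switching, $E_j$ is one of the manifolds of location $j-1$
with its boundary removed, and is described locally by a scalar equation
$m_j(x)=0$ with $\nabla m_j\neq0$. \hfill$\square$
\end{definition}

\begin{definition}
\label{def:process}
An \emph{arc} in location $i$ is an absolutely continuous solution of
$\dot x=f_i(x,u(t))$ on an interval $[a,b]$, $a<b$, with $u$ measurable and
$U_i$-valued, such that $x(t)\notin S_i$ for $a<t<b$.

Let $t_0<t_f$ and $\bar x$ be given. An \emph{admissible process} consists of
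times $t_0<t_1<\dots<t_{L+1}=t_f$ and arcs $(x_i,u_i)$ in location $i$ on
$[t_i,t_{i+1}]$ such that $x_0(t_0)=\bar x$, $x_L(t_f)\notin S_L$, and
\begin{equation}
x_{j-1}(t_j)\in E_j,\qquad x_j(t_j)=\xi_j\big(x_{j-1}(t_j)\big)
\label{eq:statejump}
\end{equation}
for $1\le j\le L$. At an autonomous switching the arrival must be
\emph{transversal}, i.e.\ $u_{j-1}(t_j-)$ exists and
\begin{equation}
\nabla m_j\big(x_{j-1}(t_j)\big)^T
f_{j-1}\big(x_{j-1}(t_j),u_{j-1}(t_j-)\big)\neq0 .
\label{eq:transversal}
\end{equation}
\hfill$\square$
\end{definition}

Here $u(t-)$ may be read throughout either as the left limit or as the left
Lebesgue value, that is, the $v$ with
$\rho^{-1}\int_{t-\rho}^t|u-v|\to0$ as $\rho\downarrow0$. The condition
$x_L(t_f)\notin S_L$ says that no further switching takes place at $t_f$.

In Definition \ref{def:process}, as in \cite{PC}, switching on contact is
compulsory. In the \emph{relaxed formulation}, which is the viewpoint of
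\cite{DK}, the manifolds constrain the state only at the autonomous switching
times. It is obtained by keeping the autonomous exit sets and replacing every
$S_i$ by the empty set. The proof below applies to both formulations.

The variations in \cite{PC} presuppose that perturbed trajectories undergo the
same switchings as the optimal one. Only the following part of this has to be
assumed, and only for the optimal process.

\noindent\textbf{A1:} There is $\delta_0>0$ such that, for $1\le j\le L$ and all
$x'\in E_j$ sufficiently near $x_{j-1}(t_j)$, the solution of
$\dot x=f_j(x,u_j(t))$, $x(t_j)=\xi_j(x')$, avoids $S_j$ on
$(t_j,t_j+\delta_0]$. \hfill$\square$

A1 is vacuous in the relaxed formulation, and it holds at every switching with
$x_j(t_j)\notin S_j$. It also holds in situations like that of the bouncing
ball, where $\xi_j$ maps $E_j$ locally into the relative interior of a manifold
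$\{n=0\}$ of location $j$ and the departure is transversal, i.e.\
$\beta:=\nabla n^Tf_j(x_j(t_j),u_j(t_j+))\neq0$. Indeed, the solutions in A1
then satisfy $n(x(t_j+\rho))=\rho\,(\beta+o(1))$ as $\rho\downarrow0$ and
$x'\to x_{j-1}(t_j)$.

\section{Hybrid Optimal Control Problems}
\label{sec:HOCP}

\noindent\textbf{A2:} The running costs $l_i(x,u)$ and their derivatives
$\partial l_i/\partial x$ are continuous. The switching costs $c_j(x)$ and the
terminal cost $g(x)$ are $C^1$. \hfill$\square$

The growth and global Lipschitz conditions of \cite{PC} are not needed.

\subsection{The Bolza Problem}

The problem is to minimize
\begin{equation}
J=\sum_{i=0}^{L}\int_{t_i}^{t_{i+1}}\! l_i(x_i,u_i)\,dt
+\sum_{j=1}^{L}c_j\big(x_{j-1}(t_j)\big)+g\big(x_L(t_f)\big)
\label{eq:cost}
\end{equation}
over all admissible processes. The minimum is denoted by $J^o$.

\subsection{The Mayer Form and Its Value Function}

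Adjoin to the state a clock $\theta$ and the accumulated cost $y$, and put
\begin{gather*}
z=(\theta,y,x),\qquad F_i(z,u)=\big(1,\,l_i(x,u),\,f_i(x,u)\big),\\
\Xi_j(z)=\big(\theta,\,y+c_j(x),\,\xi_j(x)\big).
\end{gather*}
We regard $S_i$, $E_j$ and $m_j$ as objects in $z$-space which do not depend on
$(\theta,y)$. The end of the horizon is counted as an autonomous switching with
index $L+1$, at which every arrival is deemed transversal, and
\begin{gather*}
E_{L+1}=\{z:\theta=t_f,\ x\notin S_L\},\\
m_{L+1}(z)=\theta-t_f,\qquad \Xi_{L+1}(z)=y+g(x)\in\R .
\end{gather*}

A \emph{continuation} from a point $\zeta$ in location $i$ is a chain of arcs of
$\dot z=F_k(z,u)$, $k=i,\dots,L$, the first of which starts at $\zeta$. The arc
in location $k$ ends in $E_{k+1}$, transversally if that switching is
autonomous, and $\Xi_{k+1}$ maps its endpoint to the start of the next arc. For
$k=L$ this image is a number, the \emph{cost} of the continuation. Since
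physical time is recorded by $\theta$, the parameter interval of an arc may be
translated freely. The admissible processes are exactly the continuations from
$(t_0,0,\bar x)$ in location $0$, and they have the same costs.

Let $V_i(\zeta)\in[-\infty,+\infty]$ be the infimum of the costs of the
continuations from $\zeta$ in location $i$, and let $V_{L+1}(y)=y$. Let $z_i$ be
the extended arcs of an optimal process. Concatenation of trajectories gives the
only two properties of $V_i$ that will be used.
\begin{enumerate}
\item[(P1)] If an arc in location $i$ leads from $\zeta$ to $e\in E_{i+1}$,
transversally in the autonomous case, then
$V_i(\zeta)\le V_{i+1}(\Xi_{i+1}(e))$.
\item[(P2)] If $\zeta$ is reached from $z_i(t)$, $t_i<t<t_{i+1}$, in nonnegative
time along a solution of $\dot z=F_i(z,u)$ which does not meet $S_i$, then
$V_i(\zeta)\ge J^o$.
\end{enumerate}

\section{The Hybrid Minimum Principle (HMP)}
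\label{sec:HMP}

\begin{theorem}
\label{thm:HMP}
Assume A0 and A2, and let $(x^o,u^o)$, with switching times $t_j$, be an
admissible process which minimizes \eqref{eq:cost} and satisfies A1. Put
\[
H_i(x,\lambda,u)=\lambda^Tf_i(x,u)+l_i(x,u).
\]
Then there are absolutely continuous functions
$\lambda_i:[t_i,t_{i+1}]\to\R^{n_i}$ such that, for almost every $t$ and all
$v\in U_i$,
\begin{gather}
\dot x^o_i=\frac{\partial H_i}{\partial\lambda}(x_i^o,\lambda_i,u_i^o),\quad
\dot\lambda_i=-\frac{\partial H_i}{\partial x}(x_i^o,\lambda_i,u_i^o),
\label{eq:canonical}\\
H_i(x_i^o,\lambda_i,u_i^o)\le H_i(x_i^o,\lambda_i,v).
\label{eq:min}
\end{gather}
They satisfy the terminal and boundary conditions
\begin{align}
\lambda_L(t_f)&=\nabla g\big(x_L^o(t_f)\big),\label{eq:terminal}\\
\lambda_{j-1}(t_j)&=\nabla\xi_j^T\lambda_j(t_j)+\nabla c_j+p_j\nabla m_j ,
\label{eq:jump}
\end{align}
where the derivatives in \eqref{eq:jump} are taken at $x^o_{j-1}(t_j)$,
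$p_j\in\R$, and the last term is absent ($p_j=0$) at a controlled switching.
Moreover, there is a constant $h$ such that, for every $i$ and every
$t\in[t_i,t_{i+1}]$,
\begin{equation}
\min_{v\in U_i}H_i\big(x_i^o(t),\lambda_i(t),v\big)=h .
\label{eq:constant}
\end{equation}
In particular, at both autonomous and controlled switchings,
\begin{equation}
H_{j-1}\big|_{t_j-}=H_j\big|_{t_j+}.
\label{eq:continuity}
\end{equation}
The two sides of \eqref{eq:continuity} are the minimized Hamiltonians. They
equal the values at $u^o_{j-1}(t_j-)$ and $u^o_j(t_j+)$ whenever these exist.
\end{theorem}

\begin{proof}
Part A records how a displacement is transported within a location. Part B
constructs the adjoint process and proves that it is a supergradient of the
value function. Part C reads off the assertions. We use the Mayer form, omit the
superscript on the optimal arcs and inputs, write $e_j=z_{j-1}(t_j)$, and denote
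the scalar product by a dot. When a location $i$ is fixed, its interval
$[t_i,t_{i+1}]$ is written $[a,b]$ and the index $i$ is dropped.

\subsection{Within a location}

Call $\psi$ an \emph{adjoint solution} if $\dot\psi=-F_z(z,u)^T\psi$ almost
everywhere on $[a,b]$, where $F_z=\partial F/\partial z$. For $t\in[a,b]$ and
small $\eta$, let $\tilde z$ be the solution with the optimal input $u$ and with
$\tilde z(t)=z(t)+\eta$, and put $d=\tilde z-z$. By Gronwall's inequality,
$\tilde z$ exists on $[t,b]$ and $d=O(|\eta|)$. Since $F_z$ is uniformly
continuous on compact sets,
\[
\frac{d}{dr}(\psi\cdot d)=\psi\cdot\big[F(z+d,u)-F(z,u)-F_z(z,u)d\big]
=o(|\eta|).
\]
Hence, uniformly in $a\le t\le r\le b$,
\begin{equation}
d(r)=O(|\eta|),\qquad \psi(r)\cdot d(r)=\psi(t)\cdot\eta+o(|\eta|).
\label{eq:transport}
\end{equation}

\subsection{Across a switching}

Put $z_{L+1}\equiv J^o$ and $\Lambda_{L+1}\equiv1$. For $i=L,\dots,0$ we
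construct an adjoint solution $\Lambda_i$ with
\begin{equation}
\Lambda_i(t_{i+1})=\nabla\Xi_{i+1}^T\Lambda_{i+1}(t_{i+1})+p_{i+1}\nabla m_{i+1},
\label{eq:Jump}
\end{equation}
where the derivatives are taken at $e_{i+1}$, such that
\begin{equation}
V_i\big(z_i(t)+\eta\big)\le J^o+\Lambda_i(t)\cdot\eta+o(|\eta|)
\label{eq:super}
\end{equation}
in each of the following two cases:
\begin{enumerate}
\item[(a)] $t\in(t_i,t_{i+1})$ is fixed and $\eta\to0$;
\item[(b)] $i\ge1$, $t=t_i$, and $\eta=\Xi_i(e)-\Xi_i(e_i)$ with $e\to e_i$ in
$E_i$.
\end{enumerate}
Case (b) is trivial for $i=L+1$. Assume that it holds for $i+1$. Write
$E,\Xi,m,p,e^*$ for $E_{i+1},\Xi_{i+1},m_{i+1},p_{i+1},e_{i+1}$, and put
$\mu=\nabla\Xi(e^*)^T\Lambda_{i+1}(b)$. By the chain rule, as $e\to e^*$ in $E$,
\begin{equation}
V_{i+1}\big(\Xi(e)\big)\le J^o+\mu\cdot(e-e^*)+o(|e-e^*|).
\label{eq:exit}
\end{equation}

Let $t$ and $\eta$ be as in (a) or (b), and let $\tilde z$ be as in Part A. We
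may suppose that $\eta\ne0$, since the rest of the optimal process is a
continuation from $z(t)$. For each fixed $s\in(t,b)$, the solution $\tilde z$
eventually avoids $S$ on $(t,s]$. This is because $z$ keeps a positive distance
from $S$ on compact subintervals of $(a,b)$, while in case (b) A1 covers the
times near $a$.

\smallskip
\noindent\emph{Controlled switching.} Here $e^*\notin S$, so the last
observation also holds for $s=b$, and $\tilde z$ is an arc ending in $E$. Take
$\Lambda(b)=\mu$. Then (P1), \eqref{eq:exit} and \eqref{eq:transport} give
\eqref{eq:super}.

\smallskip
\noindent\emph{Autonomous switching, or final time.} In an open neighbourhood of
$e^*$ we have $E=\{m=0\}$ and $S\subset\{m=0\}$. After changing the sign of $m$
if necessary, there are $\kappa,\delta>0$ such that, for $b-\delta\le r\le b$,
the point $z(r)$ lies in this neighbourhood and
\begin{equation}
m\big(z(r)\big)\le-2\kappa\,(b-r).
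\label{eq:approach}
\end{equation}
Indeed, $m(z(b-\rho))$ equals $-\rho\,[\nabla m(e^*)\cdot F(e^*,u(b-))+o(1)]$ at
an autonomous switching, and equals $-\rho$ at the final time.

\smallskip
\noindent\emph{1) Choice of $p$.} By \eqref{eq:approach} and $m(z(b))=0$, the
derivative of $m\circ z$ is at least $2\kappa$ on a set of positive measure in
every left neighbourhood of $b$. Choose points $s_k\uparrow b$ in this set at
which $z$ is differentiable. As $z$ is Lipschitz, we may suppose that
$\dot z(s_k)\to w$. Then $\nabla m(e^*)\cdot w\ge2\kappa$, so we can choose $p$
with
\[
\big(\mu+p\nabla m(e^*)\big)\cdot w=0 .
\]
Let $\Lambda$ and $\nu$ be the adjoint solutions with
$\Lambda(b)=\mu+p\nabla m(e^*)$ and $\nu(b)=\nabla m(e^*)$. Then
\begin{equation}
\Lambda(s_k)\cdot\dot z(s_k)\to0,\qquad
\nu(s_k)\cdot\dot z(s_k)\ge\kappa\ \text{ for large }k .
\label{eq:sk}
\end{equation}

\smallskip
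\noindent\emph{2) Return to the manifold.} Put $K=(1+|\nu(t)|)/\kappa$. Fix
$s=s_k>\max\{t,b-\delta\}$ satisfying the inequality in \eqref{eq:sk}. For
$|\sigma|\le K|\eta|$, consider the path which follows $\tilde z$ on $[t,s]$ and
then continues from $\tilde z(s)$ under the input $u|_{[s+\sigma,b]}$. Thus a
piece of the input is skipped if $\sigma>0$ and replayed if $\sigma<0$. Let
$\hat z$ be the second part of this path, parametrized by $[s+\sigma,b]$. Its
endpoint $e(\sigma)=\hat z(b)$ is continuous in $\sigma$, by continuous
dependence on the initial time. Its initial displacement is
\[
\hat z(s+\sigma)-z(s+\sigma)=d(s)-\sigma\dot z(s)+o(|\eta|).
\]
Applying \eqref{eq:transport} to both parts, we find that $\hat z-z=O(|\eta|)$
and that, for every adjoint solution $\psi$,
\begin{equation}
\psi(b)\cdot\big(e(\sigma)-e^*\big)
=\psi(t)\cdot\eta-\sigma\,\psi(s)\cdot\dot z(s)+o(|\eta|),
\label{eq:shift}
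\end{equation}
uniformly in $\sigma$. For $\psi=\nu$ the left side is
$m(e(\sigma))+o(|\eta|)$. By the choice of $K$, therefore,
\[
m\big(e(K|\eta|)\big)<0<m\big(e(-K|\eta|)\big)
\]
for small $\eta$. The intermediate value theorem gives a $\sigma$ for which
$e:=e(\sigma)\in E$.

For this $\sigma$ the path is an arc. Indeed, $\hat z$ and $z$ have the same
input and are $O(|\eta|)$ apart, so for small $\eta$ the derivatives of
$m\circ\hat z$ and $m\circ z$ differ by at most $\kappa$ almost everywhere. Both
functions vanish at $b$, so \eqref{eq:approach} gives
$m(\hat z(r))\le-\kappa(b-r)$. Hence $\hat z$ avoids $S$ before $b$. The arrival
is transversal because the input near $b$ is unchanged and $e$ is close to
$e^*$.

\smallskip
\noindent\emph{3) The cost.} Since $m(e)=m(e^*)=0$, we have
$\nabla m(e^*)\cdot(e-e^*)=o(|\eta|)$, so $\mu$ may be replaced by $\Lambda(b)$
in \eqref{eq:exit}. Now (P1), \eqref{eq:exit} and \eqref{eq:shift} with
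$\psi=\Lambda$ yield
\[
\limsup\frac{V_i(z(t)+\eta)-J^o-\Lambda(t)\cdot\eta}{|\eta|}
\le K\,\big|\Lambda(s_k)\cdot\dot z(s_k)\big|,
\]
the upper limit being taken as in (a) or (b). Neither the left side nor $K$
depends on $k$. Letting $k\to\infty$ proves \eqref{eq:super} and completes the
induction.

\subsection{The Hamiltonian conditions}

Let $a<t<b$. By (P2) and \eqref{eq:super}, $\Lambda(t)\cdot\eta\ge-o(|\eta|)$
whenever $z(t)+\eta$ is a point as in (P2). Holding an input $v\in U_i$ for a
short time $\epsilon>0$ from $z(t)$ gives such a point, with
$\eta=\epsilon F(z(t),v)+o(\epsilon)$. The point $z(t+\epsilon)$ is another, for
small $\epsilon$ of \emph{either} sign, and for almost every $t$ it has
$\eta=\epsilon F(z(t),u(t))+o(\epsilon)$. Consequently
\begin{equation}
\Lambda\cdot F(z,v)\ge0\ \text{ on }(a,b),\qquad
\Lambda\cdot F(z,u)=0\ \text{ a.e.}
\label{eq:key}
\end{equation}

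The first two components of $\Lambda_i$ are constant, because $F_i$ does not
depend on $(\theta,y)$. By \eqref{eq:Jump} they are unchanged at
$t_1,\dots,t_L$, and $\Lambda_L(t_f)=(p_{L+1},1,\nabla g)$. Thus, with
$h=-p_{L+1}$,
\[
\Lambda_i=(-h,1,\lambda_i),\qquad
\Lambda_i\cdot F_i(z_i,v)=H_i(x_i,\lambda_i,v)-h .
\]
The state equation and the remaining components of the adjoint equation and of
\eqref{eq:Jump} are \eqref{eq:canonical}, \eqref{eq:terminal} and
\eqref{eq:jump}. From \eqref{eq:key} we obtain \eqref{eq:min}, and also
\eqref{eq:constant} for almost every $t$. The left side of \eqref{eq:constant}
is continuous in $t$, so it equals $h$ on all of $[t_i,t_{i+1}]$, which gives
\eqref{eq:continuity}. The last assertion follows by averaging the identity
$H_i(x_i,\lambda_i,u_i)=h$ over intervals shrinking to $t_j$ from either side.
\end{proof}

\begin{remark}
Transversality entered only through \eqref{eq:approach}, and the perturbed arcs
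satisfy an inequality of the same kind. The theorem therefore remains true if a
transversal arrival is defined by the weaker condition
$\liminf_{\rho\downarrow0}|m_j(x_{j-1}(t_j-\rho))|/\rho>0$, which requires no
one-sided limit of the input.
\end{remark}

\section{Time-Varying Vector Fields, Costs, and Switching Manifolds}
\label{sec:TV}

Suppose now that $f_i$, $l_i$, $\xi_j$, $c_j$ and the manifolds depend on $t$,
with the regularity required above in $x$ holding in $(t,x)$. Add
$\partial m_j/\partial t$ to the left side of \eqref{eq:transversal}, and impose
A1 on the extended system, in which $t$ is replaced by the state component
$\theta$.

\begin{corollary}
Under these assumptions \eqref{eq:canonical}--\eqref{eq:jump} hold. In
\eqref{eq:constant} the constant $h$ is replaced by absolutely continuous
functions $h_i(t)$ with $\dot h_i=\partial H_i/\partial t$ almost everywhere,
and \eqref{eq:continuity} becomes
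\begin{equation}
h_{j-1}(t_j)=h_j(t_j)-\frac{\partial c_j}{\partial t}
-\lambda_j(t_j)^T\frac{\partial\xi_j}{\partial t}
-p_j\frac{\partial m_j}{\partial t}.
\label{eq:tv}
\end{equation}
\end{corollary}

\begin{proof}
The derivation of \eqref{eq:Jump} and \eqref{eq:key} did not use that the data
are independent of $\theta$. Write $\Lambda_i=(-h_i,1,\lambda_i)$. The first
components of the adjoint equation and of \eqref{eq:Jump} are the two assertions
about $h_i$, and the rest follows as in Part C.
\end{proof}

In \cite[Section V]{PC} the terms in $c_j$ and $m_j$ are printed with the
opposite sign. The sign in \eqref{eq:tv} can be checked on a single controlled
switching with zero dynamics, constant running costs $l_0$, $l_1$ and switching
cost $c(t)$. There $dJ/dt_1=0$ reads $l_0=l_1-c'(t_1)$.

\section{Analytic Examples}
\label{sec:Ex}

The data in the following examples satisfy the smoothness and growth conditions
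of \cite{PC}. In each of them $L=1$, $t_0=0$, $t_f=3$, $U_0=[-1,1]$, and the
initial state is the origin of $\R^2$. Costs which are not mentioned are zero.

\subsection{A Manifold of Higher Codimension}

The definition of a hybrid system in \cite{PC} admits manifolds of any
codimension, although the scalar multiplier in its theorem refers to a
hypersurface. Let $f_0=(1,u^2)$, $l_0=1+u$ and $f_1=0$, let $\xi_1$ be the
identity, and let the switching manifold be the point $(1,0)$. Only the input
$u=0$ reaches this point, so it is optimal, and its velocity $(1,0)$ is not
tangent to the manifold. But
$H_0=\lambda^{(1)}+\lambda^{(2)}u^2+1+u$ has derivative $1$ at $u=0$ for every
$\lambda$. Thus \eqref{eq:min} fails, even if $p_1$ is allowed to be a vector.

\subsection{A Jump onto a Switching Manifold}

Let $f_0=(1,u)$, with an autonomous switching on $\{x^{(1)}=1\}$ and with
$\xi_1(x)=x^{(2)}$. In location $1$ let $\dot x=1$, $S_1=\{0\}$ and $g(x)=x^2$.
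Then $t_1=1$, and the state after the jump is $\alpha=\int_0^1u\,dt\in[-1,1]$.
If $\alpha<0$, a second switching occurs before $t_f$. The admissible processes
are therefore those with $\alpha\ge0$. Their cost is $(\alpha+2)^2$, so $u=0$ is
optimal, and this process violates A1. Conditions \eqref{eq:canonical},
\eqref{eq:terminal} and \eqref{eq:jump} give $\lambda_1\equiv4$ and
$H_0=p_1+4u$, which is not minimized by $u=0$.

\subsection{A Final State on a Switching Manifold}

In the last example take instead $S_1=\{2\}$ and $g(x)=(x-4)^2$, and suppose
that contact with $S_1$ at $t_f$ is permitted. The admissible processes are
those with $\alpha\le0$, and their cost is $(\alpha-2)^2$. Again $u=0$ is
optimal, and now A1 holds. But $H_0=p_1-4u$, so \eqref{eq:min} fails. Hence the
condition $x_L(t_f)\notin S_L$ cannot be omitted either.

\end{document}
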